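# EQUIVALENCE OF EXISTENCE AND NECESSITY OF A MULTIPLIER RULE FOR CLASSES OF NONSEPARABLE FUNCTIONALS OVER A COMPACT CONTROL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a compact metric space and $\Gamma$ any set of continuous real functions on $Y^r$. We consider all functionals $E(q)=\int e_s(q(T_1s),\dots,q(T_rs))\,dP(s)$ with $e_s\in\Gamma$, $\|e_s\|$ integrable, and $T_1,\dots,T_r$ arbitrary Borel maps. Three properties are shown to be equivalent: all these functionals attain their maxima; all their maximizers satisfy a pointwise multiplier rule; the members of $\Gamma$ are midpoint concave for a common random commutative operation. For finite $Y$ and finite rational-valued $\Gamma$, this is the known dividing line between polynomial-time and NP-hard optimization. Under finitely many inequality constraints of the same form, with nonatomic marginals, existence and necessity (given strict feasibility) are again equivalent. They hold exactly when the operation can be randomized independently in each argument. For a continuous nonincreasing nondetection function and bounded effort density, optimal search plans are shown to exist for every discrete-time target motion iff that function is log-convex. Finally, for fixed countable-to-one maps $T_i$, optima exist for all integrands iff the maps generate, off a null set, a smooth equivalence relation.

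## 1. Introduction

We study functions $q:X\to Y$ which maximize a functional

$$E(q)=\int_S e_s\big(q(T_1s),\dots,q(T_rs)\big)\,dP(s),\tag{1.1}$$

possibly subject to finitely many inequalities on functionals of the same form. When $r=1$ the functionals are separable. For that case Wagner and Stone [22], building on Blackwell [5], Aumann and Perles [2], and Olech, proved without concavity assumptions that optimal functions exist and, for a nonatomic measure, that they maximize a Lagrangian pointwise. The case $r>1$ includes search for a moving target, control with delays, and team decisions. There both conclusions can fail. We determine the classes of continuous integrands for which they survive, and we find that they survive together or not at all.

Throughout, $Y$ is compact and metric, $e_s$ belongs to a prescribed set $\Gamma$ of continuous real functions, and $\|e_s\|$ is integrable. We put no linear or order structure on $Y$. The joint distribution of $T_1,\dots,T_r$ is arbitrary.

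The main results are Theorems 5.1 and 6.2. Theorem 5.1 treats unconstrained problems. It asserts that existence for all problems formed from $\Gamma$, and necessity of the pointwise rule for all of them, are each equivalent to Condition ($\alpha$) of §2. That condition is Jensen's inequality with the midpoint replaced by a random commutative operation. Another equivalent is that no finite sum formed from $\Gamma$ breaks a symmetry of order two. For finite $Y$ and finite rational-valued $\Gamma$, it follows that the continuous problems all have solutions iff the finite problems are solvable in polynomial time, unless P = NP (Corollary 5.2).

Theorem 6.2 treats constrained problems with nonatomic marginals, strict feasibility being assumed for necessity. Existence and necessity are each equivalent to a stronger Condition ($\beta$), of which separability and concavity are two special cases. If $\Gamma$ contains every continuous function of one variable, ($\beta$) forces separability (Remark 6.3). In that sense the class treated in [22] is maximal. Theorem 6.4 identifies the detection laws for which moving-target search always has an optimal plan. In §7 we fix the maps and free the integrands. For countable-to-one maps, Theorem 7.1 shows that existence for all integrands holds only when the problem is separable after a change of variables.

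The positive halves of the main results rest on Theorem 4.3. Among the optimal randomized plans we select one which maximizes an auxiliary functional, in which the $r$ arguments are sampled independently. That functional is weakly continuous, although the true one need not be. On the supports of the selected plan the true functional turns out to be separable.

Earlier existence theorems for (1.1) give sufficient conditions. Some restrict the maps, by absolute continuity or common information in team theory [8], [15], or by commensurability conditions on delays; see [14], [17] for the associated relaxations. Others restrict the integrand, by concavity as in moving-target search [6], [18], or by supermodularity [3], [21].

The closest prior work concerns finite $X$ and $Y$, where existence is not at issue. Kolmogorov, Thapper, and Živný [13] proved in that setting that ($\alpha$) characterizes exactness of a linear programming relaxation, and Thapper and Živný [19] proved NP-hardness when it fails. Condition ($\alpha$) is taken from them. To our knowledge its sufficiency for compact $Y$ and general $X$, its equivalence with existence, and the characterizations in §§6 and 7 are new.

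Our equivalences concern classes of problems, not individual problems. Unlike [22], we do not treat noncompact $Y$, semicontinuous integrands, or infinite integrals.

## 2. Preliminaries

Fix a positive integer $r$, a nonempty compact metric space $(Y,d)$, and a nonempty $\Gamma\subset C(Y^r)$. Norms are supremum norms. A function of fewer than $r$ variables is regarded as a function of $r$ variables. Let $M$ be the compact metrizable space of probability measures on $Y$, and identify $y\in Y$ with $\delta_y$. For $\varphi\in C(Y^r)$ and $m=(m_1,\dots,m_r)\in M^r$, define

$$\varphi[m]=\int\varphi\,d(m_1\otimes\dots\otimes m_r),\qquad \bar\varphi[m]=\max_\kappa\int\varphi\,d\kappa ,$$

where $\kappa$ ranges over the *couplings* of $m$, i.e., the measures with marginals $m_1,\dots,m_r$. Let **box** $m$ be the product of the supports of the $m_i$; it carries every coupling. Let

$$\omega_\varphi(\varepsilon)=\max\{|\varphi(a)-\varphi(b)|:d(a_i,b_i)\le\varepsilon\text{ for all }i\}.$$

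A *problem* consists of the following:

- standard Borel spaces $X$ and $S$, and Borel maps $T_1,\dots,T_r:S\to X$;
- a finite nonzero measure $P$ on $S$, and a Borel partition $S_0,\dots,S_k$ of $S$, with $k\ge0$;
- a Borel map $s\mapsto e_s\in C(Y^r)$ with $\int\|e_s\|\,dP<\infty$;
- real numbers $b_1,\dots,b_k$.

It is a $\Gamma$-*problem* if every $e_s\in\Gamma$, and it is *unconstrained* if $k=0$. Let $\mu$ be the probability measure proportional to $\sum_iP\circ T_i^{-1}$. The problem is *nonatomic* if $\mu$ is.

A *plan* is a Borel map $q:X\to Y$. We write $q(Ts)=(q(T_1s),\dots,q(T_rs))$ and

$$E_j(q)=\int_{S_j}e_s(q(Ts))\,dP(s),\qquad j=0,\dots,k.$$

A plan is *feasible* if $E_j(q)\ge b_j$ for $j=1,\dots,k$, *strictly feasible* if these inequalities are strict, and *optimal* if it maximizes $E_0$ among feasible plans. Thus $E_0$ is effectiveness and $-E_1,\dots,-E_k$ are costs. By forming disjoint unions and absorbing weights into $P$, we may take each $E_j$ to be any positive combination of functionals (1.1).

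A *relaxed plan* is a Borel map $\nu:X\to M$, modulo $\mu$-null sets. The set $\mathscr Y$ of these is convex. It is compact and metrizable in the topology generated by the maps

$$\nu\mapsto\langle u,\nu\rangle=\int_X\int_Y u(x,y)\,\nu(x)(dy)\,d\mu(x),\qquad u\in L^1(\mu;C(Y));$$

see [23]. Fix a Borel map $\chi:M\times[0,1]\to Y$ such that $\chi(m,\cdot)$ has law $m$ under Lebesgue measure. The plans $x\mapsto\chi(\nu(x),t)$, $0\le t\le1$, are the *samples* of $\nu$.

If $h=(h_1,\dots,h_r)\in L^1(P;C(Y)^r)$, then disintegrating $P$ along each $T_i$ gives $\hat h\in L^1(\mu;C(Y))$ such that

$$\langle\hat h,\nu\rangle=\int_S\sum_i\int_Yh_i(s,y)\,\nu(T_is)(dy)\,dP(s)\quad\text{for }\nu\in\mathscr Y.\tag{2.1}$$

Given $\lambda_1,\dots,\lambda_k\ge0$, put $\lambda_0=1$ and $l_s=\lambda_je_s$ for $s\in S_j$. A feasible plan $q^*$ *satisfies the pointwise multiplier rule* if there exist such $\lambda$ and $h$ for which $\lambda_j(E_j(q^*)-b_j)=0$ for $j\ge1$ and

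$$q^*(Ts)\text{ maximizes }\ l_s(y)-\sum_ih_i(s,y_i)\ \text{ over }y\in Y^r,\text{ for a.e. }s,\tag{2.2}$$

$$q^*(x)\text{ maximizes }\ \hat h(x,\cdot)\ \text{ over }Y,\text{ for a.e. }x.\tag{2.3}$$

The $h_i$ are multipliers for the requirement that all terms involving $x$ use the same value $q(x)$. If $r=1$, one may take $h_1=l$ without loss, and the rule is that of [22].

A *mean* on a finite set $F\subset Y$ is a map $g:F\times F\to M$ with $g(y,y')=g(y',y)$. It is *pure* if its values lie in $Y$. We do not require $g(y,y)=y$. For $a,b\in F^r$, let $g(a,b)=(g(a_i,b_i))_{i\le r}$. Expectation is denoted by $\mathbb E$.

*Condition* ($\alpha$): For each finite $F\subset Y$ there is a random pure mean $g$ on $F$ such that
$$\mathbb E\,\varphi(g(a,b))\ge\tfrac12\big(\varphi(a)+\varphi(b)\big)\quad\text{for }\varphi\in\Gamma,\ a,b\in F^r.$$

*Condition* ($\beta$): For each finite $F\subset Y$ there is a mean $g$ on $F$ such that
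$$\varphi[g(a,b)]\ge\tfrac12\big(\varphi(a)+\varphi(b)\big)\quad\text{for }\varphi\in\Gamma,\ a,b\in F^r.$$

In ($\alpha$) all arguments share one random choice. In ($\beta$) each argument is randomized separately.

*Remark* 2.1. Sums of functions of one variable, which we call *separable*, satisfy ($\beta$) with $g(y,y')=\frac12(\delta_y+\delta_{y'})$. Concave functions on a convex $Y$ satisfy both conditions, using the ordinary midpoint. Supermodular functions on a lattice satisfy ($\alpha$), with $g$ equal to $\wedge$ or $\vee$ according to one toss of a fair coin. Since only finite sets $F$ occur, no regularity of the operations is required.

For counterexamples we use the circle $\mathbb T=\mathbb R/\mathbb Z$, an irrational $\theta$, and the weights $w_n=2^{-n-1}$, $n\ge0$. Rotation by $2\theta$ is ergodic. Hence, if $q:\mathbb T\to Y$ is Borel with essential range $Q$, then for a.e. $t$,

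$$\{q(t+n\theta):n\ge0\text{ even}\}\ \text{ and }\ \{q(t+n\theta):n\ge0\text{ odd}\}\ \text{ both have closure }Q.\tag{2.4}$$

## 3. Relaxation and the pointwise rule

This section makes no assumption on $\Gamma$. Define

$$\bar E_j(\nu)=\int_{S_j}\bar e_s[\nu(Ts)]\,dP(s)\quad\text{for }\nu\in\mathscr Y.$$

On plans, $\bar E_j=E_j$. Theorem 3.2 shows that the pointwise rule expresses optimality for these relaxed functionals. For finite sets this is linear programming duality; see [24].

Let $H(\varphi)$ be the set of $h\in C(Y)^r$ such that

$$\sum_ih_i(y_i)\ge\varphi(y)\ \text{ on }Y^r,\qquad|h_i(y)-h_i(y')|\le\omega_\varphi(d(y,y')),\qquad\|h_i\|\le3\|\varphi\|.$$

It is convex and compact. Let $\mathscr H(e)$ be the set of Borel maps $s\mapsto h(s)\in H(e_s)$.

**LEMMA 3.1.** *The function $(\varphi,m)\mapsto\bar\varphi[m]$ is continuous, and*

$$\int_S\bar e_s[\nu(Ts)]\,dP=\inf\{\langle\hat h,\nu\rangle:h\in\mathscr H(e)\}\quad\text{for }\nu\in\mathscr Y.\tag{3.1}$$

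*Each $\bar E_j$ is bounded, concave, and upper semicontinuous.*

*Proof.* By Kantorovich duality [12], $\bar\varphi[m]$ is the infimum of $\sum_i\int h_i\,dm_i$ over continuous $h$ with $\sum_ih_i(y_i)\ge\varphi(y)$. Given such an $h$, replace $h_i$, for $i=1,\dots,r$ in turn, by

$$y'\mapsto\max\Big\{\varphi(y)-\sum_{n\ne i}h_n(y_n):y_i=y'\Big\}.$$

This does not increase $h_i$, preserves the inequality, and gives $h_i$ the modulus $\omega_\varphi$. Afterwards the inequality is an equality somewhere. Now add constants with sum zero so that all $h_i$ have the same minimum $c$. Then $|rc|\le\|\varphi\|$, and each $h_i$ has oscillation at most $2\|\varphi\|$, so $h\in H(\varphi)$.

Thus the infimum may be taken over the compact set $H(\varphi)$, and $\bar\varphi[m]$ is continuous in $m$. It is also 1-Lipschitz in $\varphi$.

In (3.1), the inequality $\le$ is clear. For the reverse, fix $\varepsilon>0$ and a dense sequence in $C(Y)^r$. For each $s$, take the first member which majorizes $e_s$ and is within $\varepsilon$ of the infimum at $m=\nu(Ts)$. Apply the above procedure, which is continuous in $(\varphi,h)$. This gives a member of $\mathscr H(e)$ which is within $\varepsilon P(S)$ of the left side. The last assertion follows from (3.1) applied to $1_{S_j}e$.

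**THEOREM 3.2.** *Let $q^*$ be a feasible plan.*

(i) *If $q^*$ satisfies the pointwise multiplier rule, then $q^*$ is optimal, and moreover*

$$\bar E_0(\nu)+\sum_{j\ge1}\lambda_j(\bar E_j(\nu)-b_j)\le E_0(q^*)\quad\text{for }\nu\in\mathscr Y.\tag{3.2}$$

(ii) *If a strictly feasible plan exists and $q^*$ maximizes $\bar E_0$ on $\{\nu:\bar E_j(\nu)\ge b_j\text{ for }j\ge1\}$, then $q^*$ satisfies the pointwise multiplier rule.*

*Proof.* By (2.2), for a.e. $s$ and all $y\in Y^r$,

$$l_s(y)-l_s(q^*(Ts))\le\sum_i\big[h_i(s,y_i)-h_i(s,q^*(T_is))\big].$$

Integrate against couplings of $\nu(Ts)$ and then over $S$. The right side becomes $\langle\hat h,\nu\rangle-\langle\hat h,q^*\rangle$, which is nonpositive by (2.3). This proves (i).

In (ii), the relaxed problem is concave and strictly feasible. Separation gives $\lambda\ge0$ such that $\lambda_j(E_j(q^*)-b_j)=0$ for $j\ge1$ and $q^*$ maximizes $\sum_{j\ge0}\lambda_j\bar E_j$ on $\mathscr Y$. By (3.1) for $l$, and the minimax theorem [7] on the compact convex set $\mathscr Y$,

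$$\int_Sl_s(q^*(Ts))\,dP=\inf_{h\in\mathscr H(l)}\Theta(h),\qquad\text{where }\ \Theta(h)=\int_X\max_y\hat h(x,y)\,d\mu .$$

We claim the infimum is attained. Let $(y_n)$ be dense in $Y$. The linear map

$$h\mapsto\big(2^{-n}h_i(s,y_n)/(1+\|l_s\|)\big)_{i,n}$$

sends $\mathscr H(l)$ to a bounded subset of $L^2(P;\ell^2)$. Hence suitable convex combinations of the tails of a minimizing sequence converge, for a.e. $s$, at every $y_n$. By equicontinuity and dominated convergence, they converge in $L^1(P;C(Y)^r)$ to some $h\in\mathscr H(l)$. Since $\Theta$ is convex and continuous, $h$ is a minimizer. Then

$$0=\int_S\Big[\sum_ih_i(s,q^*(T_is))-l_s(q^*(Ts))\Big]dP+\int_X\Big[\max_y\hat h(x,y)-\hat h(x,q^*(x))\Big]d\mu .$$

Both integrands are nonnegative, so both vanish a.e. This gives (2.2) and (2.3).

## 4. Reduction to separable functionals

We first measure the failure of separability. For $a,b\in Y^r$ and $I\subset\{1,\dots,r\}$, let $a^I,b^I$ be obtained by exchanging $a_i$ and $b_i$ for $i\in I$. Define

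$$D\varphi(a,b)=\tfrac12\max_I\big[\varphi(a^I)+\varphi(b^I)-\varphi(a)-\varphi(b)\big]\ge0.$$

Let $\Delta\varphi[m]$ be the expectation of $D\varphi(a,b)$ when $a$ and $b$ are independent with law $m_1\otimes\dots\otimes m_r$. It is continuous in $(\varphi,m)$.

**LEMMA 4.1.** *If $\Delta\varphi[m]=0$, then $\varphi$ is separable on* **box** $m$. *Explicitly,*

$$\varphi(a)=\sum_i\varphi[m_1,\dots,m_{i-1},a_i,m_{i+1},\dots,m_r]-(r-1)\varphi[m]\quad\text{for }a\in\mathbf{box}\,m.\tag{4.1}$$

*In particular, $\varphi$ has the same integral under all couplings of $m$.*

*Proof.* By continuity, $D\varphi(a,b)=0$ for all $a,b\in\mathbf{box}\,m$. Applying this also to $(a^I,b^I)$ gives $\varphi(a^I)+\varphi(b^I)=\varphi(a)+\varphi(b)$. Exchanging one coordinate at a time yields

$$\varphi(a)=\sum_i\varphi(b_1,\dots,b_{i-1},a_i,b_{i+1},\dots,b_r)-(r-1)\varphi(b).$$

Integration over $b$ gives (4.1).

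**LEMMA 4.2.** *Suppose* ($\alpha$) *or* ($\beta$) *holds and $\varepsilon>0$. There is a random Borel map $G:M\to M$, nonrandom under* ($\beta$), *such that for $\varphi\in\Gamma$ and $m\in M^r$, with $Gm=(Gm_1,\dots,Gm_r)$,*

$$\mathbb E\,\bar\varphi[Gm]\ge\bar\varphi[m]-\omega_\varphi(\varepsilon),\tag{4.2}$$

$$\mathbb E\,\varphi[Gm]\ge\varphi[m]+\Delta\varphi[m]-\omega_\varphi(\varepsilon).\tag{4.3}$$

*Proof.* Choose a finite $F\subset Y$ and a Borel $\pi:Y\to F$ which moves no point by more than $\varepsilon$. Let $g$ be given by the condition, and put

$$Gm_0=\iint g(\pi y,\pi y')\,dm_0(y)\,dm_0(y')\quad\text{for }m_0\in M.$$

Since $g$ is commutative, $g(\pi a,\pi b)=g(\pi a^I,\pi b^I)$ for every $I$. Applying the condition with the best $I$, we obtain

$$\mathbb E\,\varphi[g(\pi a,\pi b)]\ge\tfrac12\big(\varphi(a)+\varphi(b)\big)+D\varphi(a,b)-\omega_\varphi(\varepsilon).\tag{4.4}$$

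If $\kappa$ is a coupling of $m$, then

$$\kappa'=\iint\bigotimes_ig(\pi a_i,\pi b_i)\,d\kappa(a)\,d\kappa(b)$$

is a coupling of $Gm$. If $\kappa$ is the product coupling, so is $\kappa'$. Integrate (4.4) against $\kappa\otimes\kappa$. A maximizing $\kappa$ gives (4.2), and the product coupling gives (4.3).

**THEOREM 4.3.** *Consider a $\Gamma$-problem and $\nu^0\in\mathscr Y$. Suppose either*

(a) *Condition* ($\alpha$) *holds, $k=0$, and $\nu^0$ maximizes $\bar E_0$; or*

(b) *Condition* ($\beta$) *holds.*

*Then there exists $\nu\in\mathscr Y$ such that $\bar E_j(\nu)\ge\bar E_j(\nu^0)$ for $j=0,\dots,k$, and $\Delta e_s[\nu(Ts)]=0$ for a.e. $s$.*

*Proof.* By Lemma 3.1, the set

$$\mathscr O=\{\nu:\bar E_j(\nu)\ge\bar E_j(\nu^0)\text{ for }j=0,\dots,k\}$$

is compact and nonempty. Define

$$\Psi(\nu)=\int_S\int_{X^r}e_s[\nu(x_1),\dots,\nu(x_r)]\,d\mu^r\,dP(s).$$

By multilinearity, $\Psi(\nu)=\int e_s[m_\nu,\dots,m_\nu]\,dP$, where $m_\nu=\int\nu(x)\,d\mu$. Hence $\Psi$ is continuous on $\mathscr Y$. Let $\nu$ maximize $\Psi$ on $\mathscr O$, and put

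$$\delta=\int_S\int_{X^r}\Delta e_s[\nu(x_1),\dots,\nu(x_r)]\,d\mu^r\,dP(s).$$

Take $G_n$ from Lemma 4.2 with $\varepsilon=1/n$. The laws of the random relaxed plans $G_n\circ\nu$ have a subsequential weak limit $\Lambda$ on the compact metrizable space $\mathscr Y$. By dominated convergence, $\int\omega_{e_s}(1/n)\,dP\to0$. So (4.2), (4.3), and the upper semicontinuity of $\bar E_j$ give

$$\int\bar E_j\,d\Lambda\ge\bar E_j(\nu)\ge\bar E_j(\nu^0),\qquad\int\Psi\,d\Lambda\ge\Psi(\nu)+\delta .$$

The first inequality shows that $\Lambda$ is carried by $\mathscr O$. In case (a) this is because $\bar E_0(\nu^0)$ is the maximum of $\bar E_0$, and in case (b) it is because $\Lambda$ is a point mass. The second inequality and the choice of $\nu$ then give $\delta=0$.

It remains to pass from $\mu^r$ to the joint law of the $T_i$, which may be singular with respect to it. Let $Z\subset M$ be the support of $\mu\circ\nu^{-1}$. For a.e. $s$, the continuous nonnegative function $\Delta e_s$ on $M^r$ has integral zero under $(\mu\circ\nu^{-1})^r$. It therefore vanishes at *every* point of $Z^r$. Since $P\circ T_i^{-1}\ll\mu$ for each $i$, we have $\nu(Ts)\in Z^r$ for a.e. $s$. This completes the proof.

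*Remark* 4.4. Exchange of coordinates also underlies the proof in [13] for finite sets, where it is combined with a recurrence argument on a finite graph of operations. The functional $\Psi$ replaces that argument.

Finiteness of the integrands matters. Let $Y=\mathbb Z/3\mathbb Z$, and let $\varphi(y_1,y_2)$ be $0$ if $y_2=y_1+1$ and $-\infty$ otherwise. The midpoint inequality holds with $g(y,y')=2(y+y')$. Yet if $X$ is a single point, every plan has value $-\infty$, while the uniform relaxed plan has value $0$.

## 5. Existence and necessity without constraints

A *finite $\Gamma$-sum* is a function on $Y^V$, with $V$ finite, of the form

$$J(p)=\sum_{n=1}^Lc_n\varphi_n\big(p(v_{n1}),\dots,p(v_{nr})\big),\qquad c_n>0,\quad\varphi_n\in\Gamma,\quad v_{ni}\in V.$$

**THEOREM 5.1.** *For compact metric $Y$ and $\Gamma\subset C(Y^r)$, the following are equivalent:*

(i) *every unconstrained $\Gamma$-problem has an optimal plan;*

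(ii) *every optimal plan of every unconstrained $\Gamma$-problem satisfies the pointwise multiplier rule;*

(iii) *if $J$ is a finite $\Gamma$-sum and $\sigma$ is an involution of $V$ with $J(p\circ\sigma)=J(p)$ for all $p$, then $J$ has a maximizer $p$ with $p\circ\sigma=p$;*

(iv) *Condition* ($\alpha$) *holds.*

*The equivalence remains true if* (i) *and* (ii) *are restricted to nonatomic problems.*

*Proof.* Suppose (iv). By Lemma 3.1 and Theorem 4.3, $\bar E_0$ has a maximizer $\nu$ with $\Delta e_s[\nu(Ts)]=0$ a.e. Let $q_t$ be its samples. For each $s$, the law of $t\mapsto q_t(Ts)$ is a coupling of $\nu(Ts)$. By Lemma 4.1,

$$\int_0^1E_0(q_t)\,dt=\bar E_0(\nu)=\max\bar E_0.$$

Thus $E_0(q_t)=\max\bar E_0$ for a.e. $t$, which proves (i). Every optimal plan therefore maximizes $\bar E_0$, and (ii) follows from Theorem 3.2 (ii).

For the next two implications, let $J$ and $\sigma$ be as in (iii), and let $p^*$ maximize $J$.

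Suppose (i) holds for nonatomic problems. Let $X=\mathbb T\times V$. For $t\in\mathbb T$ and a family $\mathbf n=(n_v)_{v\in V}$ of nonnegative integers, a plan $q$ determines $p_{t,\mathbf n}\in Y^V$ by

$$p_{t,\mathbf n}(v)=q(t+n_v\theta,\ \sigma^{n_v}v).$$

Define

$$E_0(q)=\sum_{\mathbf n}\Big(\prod_vw_{n_v}\Big)\int_{\mathbb T}J(p_{t,\mathbf n})\,dt .$$

This is a nonatomic $\Gamma$-problem, and $E_0\le J(p^*)$.

Let $N$ run through positive integers with $N\theta\to\frac12$ in $\mathbb T$. Put $\tau_N(t)=0$ if $Nt\in[0,\frac12)$ modulo 1, and $\tau_N(t)=1$ otherwise. For fixed $n$, we have $\tau_N(t+n\theta)\equiv\tau_N(t)+n\pmod 2$ outside a set whose measure tends to zero. Take $q_N(t,v)=p^*(\sigma^{\tau_N(t)}v)$. For fixed $\mathbf n$, this plan gives $p_{t,\mathbf n}=p^*\circ\sigma^{\tau_N(t)}$ outside a set whose measure tends to zero. Hence $E_0(q_N)\to J(p^*)$.

By (i), some $q$ has $E_0(q)=J(p^*)$. Then for a.e. $t$, every $p_{t,\mathbf n}$ maximizes $J$. Let $Q_v$ be the essential range of $q(\cdot,v)$. The $n_v$ vary independently and the set of maximizers is closed. So by (2.4), that set contains $\prod_v(Q_v\cup Q_{\sigma v})$. This product contains a $\sigma$-invariant point, and (iii) follows.

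Suppose (ii) holds for nonatomic problems. Let $[v]=\{v,\sigma v\}$, let $X=[0,1]\times\{[v]:v\in V\}$, and put

$$E_0(q)=\int_0^1J\big(v\mapsto q(t,[v])\big)\,dt.$$

An optimal plan exists, and its value is the maximum of $J$ over $\sigma$-invariant points. Let $\nu(t,[v])=\frac12(\delta_{p^*(v)}+\delta_{p^*(\sigma v)})$. Coupling these measures by one random choice between $p^*$ and $p^*\circ\sigma$ shows that $\bar E_0(\nu)\ge J(p^*)$. Now (3.2) gives (iii).

Finally, suppose (iv) fails for $F$. The probability measures on the pure means on $F$ form a compact convex set. Hence finitely many of the inequalities in ($\alpha$), indexed by $(\varphi_n,a^n,b^n)$, are inconsistent. By separation there are $c_n\ge0$ such that

$$\sum_nc_n\varphi_n(g(a^n,b^n))<\tfrac12\sum_nc_n\big(\varphi_n(a^n)+\varphi_n(b^n)\big)\quad\text{for every pure mean }g.$$

Let $V=F\times F$, let $\sigma(y,y')=(y',y)$, and put

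$$J(p)=\tfrac12\sum_nc_n\big[\varphi_n(p(a^n,b^n))+\varphi_n(p(b^n,a^n))\big].$$

Then $J$ is $\sigma$-invariant, and the invariant points are the pure means. The projection $p(y,y')=y$ has a larger value than any of them, so (iii) fails. This completes the proof.

**COROLLARY 5.2.** *Let $Y$ and $\Gamma$ be finite, with rational values. If every unconstrained $\Gamma$-problem has an optimal plan, then finite $\Gamma$-sums with rational weights can be maximized in polynomial time. Otherwise, maximizing them is NP-hard.*

*Proof.* Condition ($\alpha$) says that $-\Gamma$ has a binary symmetric fractional polymorphism, in the terminology of [13]. By [13] and [19], the finite problem is solvable in polynomial time when this holds and is NP-hard when it fails. Apply Theorem 5.1.

*Remark* 5.3. The last step in the proof of Theorem 5.1 is the separation argument of [13]. The construction on $\mathbb T$ develops the familiar fact that the orbits of an irrational rotation can be two-colored approximately, but not measurably. Connections between computational complexity and infinite constraint satisfaction were found by Thornton [20], for Borel solutions, and by Kátay, Tóth, and Vidnyánszky [10], for choice principles. Those works concern satisfaction of constraints over a finite set, rather than attainment of an integral.

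## 6. Existence and necessity under constraints

The samples of a relaxed plan meet the constraints only on average, so the argument of §5 no longer suffices. Under ($\beta$) we apply instead the convexity and compactness theorems for separable functionals.

**LEMMA 6.1.** *Suppose* ($\beta$) *holds. In a nonatomic $\Gamma$-problem, for each $\nu^0\in\mathscr Y$ there is a plan $q$ with $E_j(q)\ge\bar E_j(\nu^0)$ for $j=0,\dots,k$.*

*Proof.* Take $\nu$ from Theorem 4.3. Formula (4.1) provides $h\in L^1(P;C(Y)^r)$ such that $e_s(y)=\sum_ih_i(s,y_i)$ on **box** $\nu(Ts)$, for a.e. $s$. Let $U_j$ correspond to $1_{S_j}h$ under (2.1). Then $\bar E_j(\nu)=\langle U_j,\nu\rangle$. Also $E_j(q)=\langle U_j,q\rangle$ whenever $q(x)$ lies a.e. in the support of $\nu(x)$. Let $U_{k+1}(x,y)$ be the distance from $y$ to that support.

The separable vector functional $q\mapsto(\langle U_j,q\rangle)_{j=0}^{k+1}$ has convex and compact range by [22, Theorems 3.1 and 6.6 (ii)]; measurable selection allows $q$ to be taken Borel there. The vector $(\langle U_j,\nu\rangle)_j$ is the average of its values at the samples of $\nu$, so it is the value at some plan $q$. Since $\langle U_{k+1},q\rangle=\langle U_{k+1},\nu\rangle=0$, this $q$ lies a.e. in the supports. Hence $E_j(q)=\bar E_j(\nu)\ge\bar E_j(\nu^0)$.

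**THEOREM 6.2.** *For compact metric $Y$ and $\Gamma\subset C(Y^r)$, the following are equivalent, the number $k\ge0$ of constraints being arbitrary:*

(i) *every nonatomic $\Gamma$-problem with a feasible plan has an optimal plan;*

(ii) *in every nonatomic $\Gamma$-problem with a strictly feasible plan, every optimal plan satisfies the pointwise multiplier rule;*

(iii) *Condition* ($\beta$) *holds.*

*Proof.* Suppose (iii). If a feasible plan exists, the relaxed problem has a solution by Lemma 3.1. By Lemma 6.1 it has a solution which is a plan. This gives (i), and (ii) follows from Theorem 3.2 (ii).

Now suppose ($\beta$) fails; we show that both (i) and (ii) fail. By Theorem 5.1 we may assume ($\alpha$).

*Step 1: a face with a missing point.* Let ($\beta$) fail for $F$. Let $V$ be the set of unordered pairs from $F$, repetition allowed, so that the means on $F$ form the compact space $M^V$. Finitely many of the inequalities in ($\beta$), indexed by $(\varphi_n,a^n,b^n)$ with $n=1,\dots,L$, are inconsistent. Put $v_{ni}=\{a_i^n,b_i^n\}$ and $\tau_n=\frac12(\varphi_n(a^n)+\varphi_n(b^n))$. Define $f:M^V\to\mathbb R^L$ by

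$$f_n(\rho)=\varphi_n[\rho(v_{n1}),\dots,\rho(v_{nr})].$$

Let $A=f(M^V)$, and let $K$ be its convex hull. Both are compact. No point of $A$ is $\ge\tau$, but by ($\alpha$) some point of $K$ is.

For $R>0$, let $u$ minimize $\sum_n\exp(R(\tau_n-u_n))$ on $K$. The minimum is at most $L$, so $u_n\ge\tau_n-R^{-1}\log L$. Hence $u\notin A$ when $R$ is large. Also $u$ maximizes on $K$ the linear form $\gamma$ with positive coefficients $\gamma_n=\exp(R(\tau_n-u_n))$. (This is a form of the theorem of Arrow, Barankin, and Blackwell [1].)

Let $K_\gamma$ be the face of $K$ on which $\gamma$ is maximal. Since $A$ is closed, there is a point $u^0\notin A$ in the relative interior of $K_\gamma$. Let $u^1$ be an extreme point of $K_\gamma$. Then $u^1\in A$, so $k=\dim K_\gamma\ge1$.

Choose linear forms $\ell_1,\dots,\ell_k$ which together are one-to-one on $K_\gamma$ and satisfy $\ell_j(u^1-u^0)>0$. Put $\ell_0=-\sum_{j\ge1}\ell_j$ and $\eta_j=\gamma+\ell_j$. After scaling the $\ell_j$, every $\eta_j$ has positive coefficients. Let $b_j=\eta_j(u^0)$, so that $\eta_j(u^1)>b_j$ for $j\ge1$. Because $\sum_{j\ge0}\eta_j=(k+1)\gamma$,

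$$u\in K,\quad u\ne u^0,\quad\eta_j(u)\ge b_j\text{ for }j\ge1\quad\Longrightarrow\quad\eta_0(u)<\eta_0(u^0).\tag{6.1}$$

*Step 2: failure of* (ii). Let $X=[0,1]\times V$, let $\rho_q(v)$ be the law of $q(\cdot,v)$, and put $E_j(q)=\eta_j(f(\rho_q))$. Since

$$f_n(\rho_q)=\int_{[0,1]^r}\varphi_n\big(q(t_1,v_{n1}),\dots,q(t_r,v_{nr})\big)\,dt_1\cdots dt_r,$$

this is a nonatomic $\Gamma$-problem. The range of $q\mapsto f(\rho_q)$ is $A$. Hence there are a strictly feasible plan and an optimal plan $q^*$, and $E_0(q^*)<\eta_0(u^0)$ by (6.1).

If $q^*$ satisfied the rule, (3.2) would give

$$\eta_0(u)+\sum_{j\ge1}\lambda_j(\eta_j(u)-b_j)\le E_0(q^*)$$

for $u\in A$, hence for $u\in K$. Taking $u=u^0$ is a contradiction.

*Step 3: separability on the face.* We claim that

$$f(\rho)\in K_\gamma\quad\Longrightarrow\quad\text{each }\varphi_n\text{ is separable on }\mathbf{box}\,(\rho(v_{n1}),\dots,\rho(v_{nr})).\tag{6.2}$$

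Take $G$ from Lemma 4.2, using ($\alpha$). We have $\gamma(f(G\circ\rho))\le\gamma(f(\rho))$. Apply (4.3) and let $\varepsilon\to0$. This gives $\sum_n\gamma_n\Delta\varphi_n[\rho(v_{n1}),\dots,\rho(v_{nr})]=0$, and Lemma 4.1 yields (6.2).

For such $\rho$, it follows that $f(\rho)$ is the expectation of $f(p)$ when $p\in Y^V$ has law $\bigotimes_v\rho(v)$. Since $K_\gamma$ is the convex hull of $A\cap K_\gamma$, it lies in the convex hull of $f(Y^V)$.

*Step 4: failure of* (i). Let $X=\mathbb T\times V$, and for a plan $q$ define

$$\rho_t(v)=\sum_{i\ge0}w_i\,\delta_{q(t+i\theta,\,v)},\qquad\tilde f(q)=\int_{\mathbb T}f(\rho_t)\,dt\in K,\qquad E_j(q)=\eta_j(\tilde f(q)).$$

Expanding the sums shows that this is a nonatomic $\Gamma$-problem.

Every $u\in K_\gamma$ is a limit of values of $\tilde f$. Indeed, by Step 3, $u$ is a finite convex combination $\sum_ic_if(p^i)$ with $p^i\in Y^V$. Divide $\mathbb T$ into arcs $I_i$ of lengths $c_i$, and let $q_N(t,\cdot)=p^i$ when $Nt\in I_i$. If $N\theta\to0$ in $\mathbb T$, then $\tilde f(q_N)\to u$.

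Apply this to the points $(1-\varepsilon)u^0+\varepsilon u^1$, which satisfy the constraints strictly. Together with (6.1), it shows that feasible plans exist and that the supremum of $E_0$ over them is $\eta_0(u^0)$.

Suppose $q$ is optimal. By (6.1), $\tilde f(q)=u^0$, so $f(\rho_t)\in K_\gamma$ for a.e. $t$. By (2.4), the support of $\rho_t(v)$ is, for a.e. $t$, the essential range $Q_v$ of $q(\cdot,v)$. By (6.2), $f$ is then affine on the set of $\rho$ with each $\rho(v)$ carried by $Q_v$. Therefore

$$u^0=\int f(\rho_t)\,dt=f\Big(\int\rho_t\,dt\Big)\in A.$$

This contradiction completes the proof.

*Remark* 6.3. By Theorems 5.1 and 6.2, ($\beta$) implies ($\alpha$). Suppose $\Gamma$ contains every continuous function of one variable, so that arbitrary continuous separable costs are allowed. Then ($\beta$) forces $g(y,y')=\frac12(\delta_y+\delta_{y'})$. Thus $\varphi[g(a,b)]$ is the average over $I$ of the numbers $\frac12(\varphi(a^I)+\varphi(b^I))$. By ($\beta$) it is also at least their maximum. So these numbers are equal, and $\varphi$ is separable. For such $\Gamma$, each of (i) and (ii) in Theorem 6.2 holds iff every member of $\Gamma$ is separable. In particular, the supermodular functions on $\{0,1\}^2$ satisfy ($\alpha$) but not ($\beta$).

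We now turn to search. Let $B>0$, and let $\psi:[0,B]\to[0,1]$ be continuous and nonincreasing; $\psi(y)$ is the probability of missing a target where the effort density is $y$. A *search problem* consists of a standard Borel space with a finite nonatomic measure (area), budgets $\beta_1,\dots,\beta_r\ge0$, and random target positions $\xi_1,\dots,\xi_r$. Each $\xi_i$ has a density with respect to area, and their joint law is arbitrary. One seeks Borel functions $q_1,\dots,q_r$ with values in $[0,B]$ and $\int q_i\le\beta_i$ which minimize

$$\mathbb E\prod_{i=1}^r\psi(q_i(\xi_i)).$$

For $r=1$ an optimum exists for every $\psi$, by [22].

**THEOREM 6.4.** *For $\psi$ as above, every search problem has an optimal plan iff $\psi$ is log-convex, i.e.,*

$$\psi\big(\tfrac12(y+y')\big)^2\le\psi(y)\psi(y')\quad\text{for }y,y'\in[0,B].\tag{6.3}$$

*If* (6.3) *fails, there is a counterexample on the circle with $r=2$.*

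*Proof.* Under (6.3), the inequality of arithmetic and geometric means shows that $\prod_i\psi(y_i)$ is midpoint convex. So Theorem 6.2 applies to $\Gamma=\{-\prod_i\psi(y_i),\,-y_1\}$. This is the familiar concave case. The converse needs a separate example, since only effort may be constrained.

Suppose (6.3) fails. Let $\check\psi$ be the convex envelope of $\psi$; it is nonincreasing. There exist $y\ne y'$ such that

$$\psi(y)\psi(y')<\check\psi(c)^2,\qquad\text{where }c=\tfrac12(y+y').$$

If $\check\psi=\psi$, this is the hypothesis. Otherwise take a maximal interval $(y,y')$ on which $\check\psi<\psi$. There $\check\psi$ is affine and agrees with $\psi$ at the ends. Monotonicity gives $\psi(y)\ne\psi(y')$, and the strict inequality of the means applies.

Let $\Phi(y_1,y_2)=\psi(y_1)\psi(y_2)$, and let $\check\Phi$ be its convex envelope on $[0,B]^2$. Then $\check\Phi$ is nonincreasing in each variable, and $\check\Phi(c,c)\le\psi(y)\psi(y')<\check\psi(c)^2$. Since $(c,c)$ is interior, there is an affine $\ell\le\Phi$, nonincreasing in each variable, with $\ell(c,c)=\check\Phi(c,c)$.

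Let $\xi_1$ be uniform on $\mathbb T$, let $\xi_2=\xi_1+n\theta$ with $n$ independent of law $w$, and let $\beta_1=\beta_2=c$. Every feasible plan satisfies

$$\mathbb E\,\Phi(q_1(\xi_1),q_2(\xi_2))\ge\ell\Big(\int q_1,\int q_2\Big)\ge\check\Phi(c,c).\tag{6.4}$$

This bound is the infimum. To see it, write $(c,c,\check\Phi(c,c))$ as a convex combination of points of the graph of $\Phi$, and distribute those points over arcs as in Step 4. The budgets are then met exactly.

Suppose equality holds throughout (6.4). By (2.4) and continuity, $\Phi=\ell$ on the product of the essential ranges of $q_1$ and $q_2$. Integrate against the product of their laws. By Jensen's inequality,

$$\check\Phi(c,c)=\int\psi(q_1)\int\psi(q_2)\ge\check\psi(c)^2,$$

which is a contradiction.

*Remark* 6.5. Exponential detection and its mixtures satisfy (6.3). The definite range law $\psi(y)=\max(1-y,0)$ and the inverse cube law $\psi(y)=\operatorname{erfc}y$ do not, although $1-\psi$ is concave in both cases.

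## 7. Existence for fixed maps and arbitrary integrands

In this section $r\ge2$, and $X$, $S$, $P$, and countable-to-one maps $T_1,\dots,T_r$ are fixed. Call $(s,i)\in S\times\{2,\dots,r\}$ an *edge* joining $T_1s$ to $T_is$. Let $P'$ be $P$ times counting measure. A Borel set $B$ of edges generates a Borel equivalence relation $R_B$ on $X$ with countable classes.

Such a relation is *smooth* if its classes are the fibers of a Borel map into $[0,1]$. We say $B$ is *tame* if $R_B$ is smooth after deletion of a $P'$-null set of edges.

We use the following facts on countable Borel equivalence relations [11]. Each is the union of the graphs of countably many Borel involutions. A smooth one has a Borel selector, and its Borel subrelations are smooth. One which is smooth on each of countably many Borel sets is smooth on the saturation of their union.

**THEOREM 7.1.** *For countable-to-one $T_1,\dots,T_r$, the following are equivalent:*

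(i) *the set of all edges is tame;*

(ii) *for every compact metric $Y$ and all functionals $E_0,\dots,E_k$ of the form* (1.1) *with these maps and continuous, integrably bounded integrands, the range of $(E_0,\dots,E_k)$ is compact;*

(iii) *for $Y=\{0,1\}$, every functional* (1.1) *with these maps and a bounded integrand attains its maximum.*

*Proof.* Suppose (i). Discard a null set of $s$ so that the relation is smooth. Let $\tau$ be a Borel selector, and let $\gamma_1,\gamma_2,\dots$ be involutions whose graphs cover the relation. Let $n(x)$ be the least $n$ with $x=\gamma_n\tau(x)$. The plans are exactly the maps $q(x)=p_{n(x)}(\tau(x))$, with $p:\tau(X)\to Y^{\mathbb N}$ Borel. Now $\tau(T_is)$ does not depend on $i$. Disintegrating $P$ along $\tau\circ T_1$ therefore expresses each $E_j$ as a separable functional of $p$. Its integrand is continuous on the compact space $Y^{\mathbb N}$ and integrably bounded. So (ii) follows from [22, Theorem 6.6 (ii)]. Clearly (ii) implies (iii).

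Suppose (i) fails. We claim there are tame sets $B_1\subset B_2\subset\cdots$ whose union $B$ is not tame. Otherwise, exhaustion gives a tame set $B_0$ which is maximal up to null sets, and we may assume $R_{B_0}$ smooth. Identify its classes with the points of a Borel transversal. The remaining edges have positive measure. Hence a subset of them of positive measure joins only classes matched by one Borel involution of the transversal. Adding these edges merges classes at most in pairs. This preserves smoothness and contradicts maximality, proving the claim.

For Borel $A\subset X$, let $\partial A$ be the set of edges of $B$ with exactly one end in $A$. Let $\mathscr I$ be the $\sigma$-algebra of sets $A$ with $P'(\partial A)=0$. Modulo $\mu$, it is generated by an $\mathscr I$-measurable function $\zeta:X\to[0,1]$. After deleting a null set of edges, we may assume that $\zeta$ is $R_B$-invariant and that the classes of $R_{B_n}$ are the fibers of a Borel $\pi_n:X\to[0,1]$.

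List the atoms of the conditional law of $\pi_n$ given $\zeta$ by Borel functions $a_{n1}(\zeta),a_{n2}(\zeta),\dots$. On the set $U_{ni}=\{\pi_n=a_{ni}\circ\zeta\}$, the relations $R_B$ and $R_{B_n}$ coincide. So $R_B$ is smooth on the saturation $U$ of $\bigcup_{n,i}U_{ni}$. Since $B$ is not tame, $W=X\setminus U$ has $\mu(W)>0$. Moreover $W\in\mathscr I$, and a.e. on $W$ the conditional laws are nonatomic.

Let $A_n$ be the part of $W$ on which $\pi_n$ is at most its least conditional median. Then $A_n$ is $R_{B_n}$-invariant, and its conditional probability given $\mathscr I$ is $\frac12$ on $W$. Hence

$$P'(\partial A_n)\le P'(B\setminus B_n)\to0,\qquad\mu(A_n\,\triangle\,A)\ge\tfrac12\mu(W)\ \text{ for }A\in\mathscr I.\tag{7.1}$$

Under symmetric difference, the measure algebras of $(X,\mu)$ and $(B,P')$ are Polish groups. The map $\partial$ is a continuous homomorphism between them, with kernel $\mathscr I$. If its image were closed, it would be open onto its image, by the open mapping theorem for Polish groups [4]. This contradicts (7.1). So some $\Sigma\subset B$ lies in the closure of the image but not in the image. The functional

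$$E(q)=-P'\big(\Sigma\,\triangle\,\partial\{q=1\}\big)$$

has the form (1.1) with a bounded integrand. Its supremum is $0$ and is not attained. Thus (iii) fails, and the proof is complete.

*Remark* 7.2. The connection between almost invariant sets and nonclosed groups of coboundaries comes from ergodic theory; see Schmidt [16]. Hellman and Levy [9] found smoothness to govern existence of measurable equilibria in Bayesian games with purely atomic types. Stepanov [17] found that relaxation of shifted controls by convexification requires a nonergodicity condition on the shifts.

*Remark* 7.3. Let $S=X=[0,L]$ with Lebesgue measure, and consider integrands depending on $t$, $q(t)$, $q(t-a)$, and $q(t-b)$, where $a,b>0$ and an argument falling below $0$ is replaced by $t$. Then optima exist for all integrands as in Theorem 7.1 iff $a/b$ is rational or $L<a+b$. In the rational case the classes are finite. In the irrational case, the edges within $[0,a+b)$ are those of rotation by $a$ modulo $a+b$. If $L<a+b$, an arc is missing, and minimality of the rotation makes the classes finite. If $L\ge a+b$, the whole rotation is present, so the set of edges is not tame.
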